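# The Linear Team: When Do Polytope Constraints Admit a Finite Menu of Best Actions?

Claude

*Autonomous unpublished manuscript*

## Introduction

Radner [1] considered a team whose $i$-th member chooses an activity level $\alpha_i(y_i)$ on the basis of an information variable $y_i$. The team maximizes an expected linear payoff $\mathbb E\,\gamma'\alpha$, subject to $\alpha\in C$ with probability one. His reduction theorem (section II of [1]) assumes that $C$ is not random and that the $y_i$ have independent ranges. Each member then needs only two levels, and these come from a finite dimensional linear program for a rectangle inscribed in $C$. If $C$ is a polytope, the vertices of that program give a finite list of actions which serves for every $\gamma$. We call such a list a *finite menu*.

Here we determine exactly which information structures have a finite menu for every nonrandom polytope, when a member may control several activities. The probability space, the information variables and the finite number of members are arbitrary. The only obstruction is a configuration of events which we call a staircase (Theorem 1). The criterion has the following consequences.

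* Suppose each member observes some of finitely many sources, which have independent ranges and take infinitely many values. Finite menus exist if and only if the sets of observers of any two sources are nested or disjoint.
* Suppose the information variables have a joint density whose range is open and convex. Then independence of the ranges is necessary as well as sufficient.
* For two members with countably many signals, the criterion becomes the exclusion of two kinds of subgraph.

The closest earlier results known to us give sufficient conditions. Forcier, Gaubert and Leclère [2] reduce multistage linear programs with arbitrary cost distributions to finite scenario trees, using a polyhedral complex that does not depend on the cost distribution. There the information is nested. Brand, Koutecký and Ordyniak [3] bound the denominators of the vertices of finite linear programs with bounded integer coefficients and bounded tree-depth; see also [4]. Theorem 1 is necessary and sufficient, and assumes neither nesting, nor finiteness, nor a sparse constraint matrix.¹

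Section I states the theorem. Section II proves that the condition is necessary, and section III that it is sufficient. Section IV derives the three consequences, and section V comments on the hypotheses.

¹ The other subject of [1], random Lagrange multipliers, is not treated here. For recent work on it see [5].

## I. The Finite Menu Problem

**The Information Structure.** Let $\mathcal F_1,\dots,\mathcal F_n$, $n\ge2$, be sub-$\sigma$-fields of a probability space $(X,\mathcal F,P)$. We think of $\mathcal F_i$ as generated by $y_i$.

**The Decision Functions.** Member $i$ controls a vector in $\mathbb R^{d_i}$. Let $C\subset\prod_i\mathbb R^{d_i}$ be a polytope, that is, a nonempty bounded polyhedron. A decision function $\alpha=(\alpha_1,\dots,\alpha_n)$ is *feasible* if $\alpha_i$ is $\mathcal F_i$-measurable and $\alpha\in C$ a.e. Functions equal a.e. are identified.

**The Payoff.** For an integrable random vector $\gamma$ we maximize $\mathbb E\,\gamma'\alpha$. The feasible set is convex and weak\* compact in $L^\infty$, and the payoff is weak\* continuous. So the maximum is attained at an extreme point.

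**Tight Events.** An event is *tight* if, up to a null set, it has the form
$$\{w_1+\dots+w_n=0\},$$
where $w_i$ is a simple $\mathcal F_i$-measurable function and $\sum w_i\ge0$ a.e.

If $E$ is tight, and $w_i'$ are simple $\mathcal F_i$-measurable functions with $\sum w'_i\ge0$ a.e. *on* $E$, then $E\cap\{\sum w'_i=0\}$ is tight. To see this, add a large multiple of $w_i$ to $w_i'$. In particular the intersection of a tight event with a *rectangle* $A_1\cap\dots\cap A_n$, $A_i\in\mathcal F_i$, is tight.

**Staircases.** Consider events $D_0,\dots,D_N$ of positive probability, with $D_t\in\mathcal F_{i(t)}$ and $i(t)\ne i(t-1)$. Suppose that those assigned to the same member are disjoint. They form a *staircase of height $N$ and width $m$* if the steps $t=1,\dots,N$ can be divided into at most $m$ classes with the following property. In each class $S$ the ordered pair $(i(t),i(t-1))$ is constant, and there is a tight event $E_S$ with
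$$E_S\subset\bigcup_{t\in S}(D_t\cap D_{t-1}),\qquad P(E_S\mid\mathcal F_{i(t)})>0\ \text{ a.e. on }D_t\quad(t\in S).\tag{1}$$
Thus one tight event ties $D_t$ to $D_{t-1}$ for all $t\in S$ at once. The definition depends on $P$ only through its null sets.

*Example (ladders).* Let $E$ be tight and $i\neq j$. Take disjoint events $A_1,\dots,A_k\in\mathcal F_i$ and disjoint events $B_1,\dots,B_k\in\mathcal F_j$, all of positive probability. Suppose $E\cap A_a\cap B_b$ is null for $a>b$. For $a\le b$, suppose $P(E\cap B_b\mid\mathcal F_i)>0$ a.e. on $A_a$ and $P(E\cap A_a\mid\mathcal F_j)>0$ a.e. on $B_b$.

Then $B_1,A_1,B_2,A_2,\dots$ is a staircase of height $2k-1$ and width 3. One class consists of the pairs $(A_a,B_a)$. The other two consist of the pairs $(A_a,B_{a+1})$ with $a$ even and with $a$ odd. For each class, intersect $E$ with the union of its $A$'s and the union of its $B$'s. On this event $b-a\ge0$ a.e. for the first class, and $b-a\ge1$ a.e. for the others. The event of equality is the required tight event.

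**Theorem 1.** *For any information structure the following are equivalent.*

(a) *For all $d_1,\dots,d_n$ and every polytope $C$, there is a finite set $M\subset C$ such that every extreme feasible decision function takes its values in $M$ a.e.*

(b) *For all $d_1,\dots,d_n$ and every polytope $C$, there is a number $\nu$ such that every bounded $\gamma$ has an optimal decision function with at most $\nu$ values.*

(c) *For every $m$ there is a finite bound $H(m)$ on the heights of the staircases of width $m$.*

*Under* (c), *the set $M$ can be chosen to depend only on $n$, the $d_i$, $C$ and the function $H$.*

When these conditions hold we say that the structure *has finite menus*. By (a), every integrable $\gamma$ then has an optimal decision function with values in $M$. In particular (a) implies (b).

## II. Staircases Force Many Actions

We prove that (b) implies (c). Take a staircase of height $N$ and width $m$. Give member $k$ an activity $f_k\in[0,1]$, and an activity $w_{Sk}\in[-1,1]$ for each class $S$. Write $W_S=\sum_kw_{Sk}$. If $S$ has the pair $(i(t),i(t-1))=(i,j)$, impose
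$$W_S\ge0,\qquad 2f_i-f_j\le W_S .\tag{2}$$
For given $m$ only finitely many polytopes arise in this way. Let $\nu$ serve in (b) for all of them. We show that $N+1\le n\nu$.

Use the payoff
$$\mathbb E\big[f_{i(N)}1_{D_N}\big]-\lambda\sum_S\mathbb E\big[W_S1_{E_S}\big],$$
where $\lambda>0$ will be chosen below.

One feasible decision function is the following. Let the $w_{Sk}$ be the functions defining $E_S$, scaled by a common factor into $[-1,1]$. Let $f_k=\varepsilon2^{-t}$ on $D_t$ when $i(t)=k$, and $f_k=0$ elsewhere. On $E_S$ we have $2f_i=f_j$, and off $E_S$ the function $W_S$ is bounded away from zero. So (2) holds for small $\varepsilon>0$. The payoff is a number $c>0$ which does not depend on $\lambda$.

Put $\theta_N=c/(2\nu)$. Working downwards, use (1) to choose $\theta_{t-1}>0$ so that, for $t\in S$,
$$D\in\mathcal F_{i(t)},\quad D\subset D_t,\quad P(D)\ge\theta_t\quad\Longrightarrow\quad P(D\cap E_S)\ge2\nu\theta_{t-1}.$$
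Take $\lambda$ so large that $4/(c\lambda)\le\nu\theta_t$ for all $t$. Consider an optimal decision function with at most $\nu$ values. It satisfies $\mathbb E[f_{i(N)}1_{D_N}]\ge c$ and $\mathbb E[W_S1_{E_S}]\le1/\lambda$. The first inequality shows that $f_{i(N)}$ takes some value $a_N\ge c/2$ on a part of $D_N$ of probability at least $\theta_N$.

Suppose $D=D_t\cap\{f_{i(t)}=a_t\}$ has probability at least $\theta_t$, where $a_t\ge c/2$ and $t\in S$. By Markov's inequality, $D\cap E_S\cap\{W_S<c/4\}$ has probability at least $\nu\theta_{t-1}$. This event lies in $D_{t-1}$, and on it (2) gives
$$f_{i(t-1)}\ge2a_t-c/4>a_t .$$
So $f_{i(t-1)}$ takes some value $a_{t-1}>a_t$ on a part of $D_{t-1}$ of probability at least $\theta_{t-1}$.

We obtain $N+1$ different values of the functions $f_1,\dots,f_n$. Hence $N+1\le n\nu$. Q.E.D.

## III. Finite Menus When Staircases Are Bounded

### 1. Introduction

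Assume (c). We shall cover the states where a constraint is nearly binding by a bounded number of tight events. An extreme decision function is determined by the corresponding linear equations. The main task is to show that each of its values is determined by a *bounded number* of these equations.

Until subsection 6, fix tight events $E_1,\dots,E_\rho$, and for each member a finite partition of $X$ into events of $\mathcal F_i$. Put $d=\max d_i$. A number is called *bounded* if it has a bound depending only on $n,d,\rho$ and $H$. In particular the bound must not depend on the partitions.

### 2. Ideal Signals and Clean Matchings

Choose countable algebras $\mathcal A_i\subset\mathcal F_i$ containing the given partitions, with the following closure property. For each $r$, and each rectangle $O$ with sides in these algebras, $\mathcal A_i$ contains a version of $\{P(E_r\cap O\mid\mathcal F_i)>0\}$. Countably many successive enlargements achieve this.

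Let $V_i$ be the set of ultrafilters of $\mathcal A_i$ that contain no null set. It is a closed subset of $\{0,1\}^{\mathcal A_i}$. Let $V$ be the disjoint union of the $V_i$; we call its elements *points*. Define
$$R_r=\Big\{e\in\prod_iV_i:\ P(E_r\cap A_1\cap\dots\cap A_n)>0\text{ whenever }A_i\in e_i\text{ for all }i\Big\}.$$
This set is compact. The map $p_i(x)=\{A\in\mathcal A_i:x\in A\}$ is $\mathcal F_i$-measurable. Since the algebras are countable, $p_i(x)\in V_i$ a.e., and
$$(p_1(x),\dots,p_n(x))\in R_r\quad\text{for almost every }x\in E_r.\tag{3}$$

A *mixture* of tuples $e^1,\dots,e^s$ is a tuple $f$ with $f_k\in\{e^1_k,\dots,e^s_k\}$ for every $k$.

Let $i\ne j$ and $e^1,\dots,e^s\in R_r$. Suppose the points $e^a_i$ are distinct, and so are the points $e^a_j$. Suppose also that every mixture $f\in R_r$ with $f_i=e_i^a$ and $f_j=e_j^b$ has $a\le b$. Then we call the set of edges $\{e_i^a,e_j^a\}$ a *clean matching*, with *witnesses* $e^a$. A subset of a clean matching is clean.

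**Lemma 1.** *A connected graph whose edges are covered by $m$ clean matchings has at most $\Phi(m)=(m+1)^{H(2m)}$ vertices.*

*Proof.* Degrees are at most $m$. So it suffices to turn a path $q_0,\dots,q_N$ into a staircase of height $N$ and width $2m$. Let $q_t\in V_{i(t)}$. Assign each step to a matching containing it, and classify the steps by matching and direction of traversal. Let $e^t\in R_{r(t)}$ be the witness of step $t$.

For each of the finitely many points $p$ in these witnesses, choose an event $B_p\in p$. By taking intersections we may arrange two things. Events of distinct points of the same member are disjoint. Also $E_r\cap\bigcap_kB_{f_k}$ is null whenever a tuple $f$ of these points is not in $R_r$.

Put $D_0=B_{q_0}$. Given $D_{t-1}\in q_{t-1}$, put
$$O_t=D_{t-1}\cap\bigcap_kB_{e^t_k},\qquad D_t=B_{q_t}\cap\{P(E_{r(t)}\cap O_t\mid\mathcal F_{i(t)})>0\}.$$
The complement of the event in braces meets $E_{r(t)}\cap O_t$ in a null set. Since $e^t\in R_{r(t)}$, that complement is not in $q_t$. Hence $D_t\in q_t$, and $P(D_t)>0$.

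Consider a class $S$, with index $r$. Let $O_S$ be the rectangle with sides $\bigcup_{t\in S}D_t$ and $\bigcup_{t\in S}D_{t-1}$ for the two members of the class, and $\bigcup_{t\in S}B_{e^t_k}$ for every other member $k$. Almost every state in $E_r\cap O_S$ determines a mixture of the witnesses which lies in $R_r$. Its two indices $a,b$ are simple functions, each known to one member, and $a\le b$. So
$$E_S=E_r\cap O_S\cap\{a=b\}$$
is tight. It lies in $\bigcup_{t\in S}(D_t\cap D_{t-1})$, and contains $E_r\cap O_t\cap D_t$ for $t\in S$. This gives (1). Q.E.D.

### 3. Breaking Tuples into Pieces

Regard a tuple as an $n$-element subset of $V$, and let $Q\subset V$ be finite. An *$r$-piece over $Q$* is a nonempty set $e\setminus Q$ with $e\in R_r$. It is *prime* if it is not a disjoint union of two or more $r$-pieces over $Q$. Every $r$-piece is a disjoint union of prime $r$-pieces.

Let $G(Q)$ be the graph on $V\setminus Q$ in which two points are adjacent if they lie in a common prime piece $e\setminus Q$. We call $e$, with its index $r$, a witness of the edge.

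We shall use the following fact.

(4) *If $Q\subset Q'$, every prime $r$-piece over $Q'$ equals $g\setminus Q'$ for some prime $r$-piece $g$ over $Q$.*

Indeed, let the piece be $e\setminus Q'$, and split $e\setminus Q$ into primes $g$. The nonempty sets $g\setminus Q'$ are $r$-pieces over $Q'$ which partition $e\setminus Q'$, so there is only one of them. It follows that each component of $G(Q')$ lies in a component of $G(Q)$.

**Lemma 2.** *The components of $G(Q)$ have diameter at most a bounded number $\Delta$, which does not depend on $Q$.*

*Proof.* Let $q_0,\dots,q_N$ be a shortest path between its ends. Let $e^t$ witness step $t$, and put $g^t=e^t\setminus Q$. Classify the steps by:

* $t$ modulo 3, the index $r$, and the ordered pair of members at the ends;
* the set $I$ of members represented in $g^t$;
* the collection of those $J\subset I$ for which $\{e^t_k:k\in J\}$ is an $r$-piece over $Q$.

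The number of classes is bounded. By Lemma 1 it suffices to show that each class is a clean matching.

For $s<t$ in one class, $q_{s-1}$ and $q_t$ are at distance at least 4. So every point of $g^s$ is at distance at least 2 from every point of $g^t$.

Let $f\in R_r$ be a mixture of the witnesses of the class. Then $f_k\notin Q$ exactly for $k\in I$. Split $f\setminus Q$ into prime $r$-pieces. The points of each prime are pairwise adjacent, so it has the form $\{e^t_k:k\in J\}$ for a single $t$. The sets $J$ partition $I$. If there were two or more, the last item of the classification would split every $g^t$ of the class into $r$-pieces, contrary to primality. Hence $f\setminus Q=g^t$ for a single $t$, and the matching is clean. Q.E.D.

A *descent* is a finite sequence $(Q_1,K_1),(Q_2,K_2),\dots$ in which $Q_1=\emptyset$, $K_k$ is a component of $G(Q_k)$, $K_{k+1}\subset K_k$, and $Q_{k+1}$ is formed as follows.² Choose $v_k\in K_k$. For every $j<k$ choose a path $\Pi_{jk}$ from $v_j$ to $v_k$ in $G(Q_j)$, with at most $\Delta$ edges, and a witness for each edge. Add to $Q_k$ the point $v_k$ and all points of these witnesses. At most $1+kn\Delta$ points are added, and the $v_k$ are distinct.

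² Removing short paths to all earlier choices is the strategy of Grohe, Kreutzer and Siebertz for their splitter game [6]. Here the graph also loses edges as pieces cease to be prime.

**Lemma 3.** *Every descent has length at most a bounded number $L$.*

*Proof.* Make the above choices at the last stage too. Color each set of indices $j_1<k_1<\dots<j_n<k_n$ by the following data about the paths $\Pi_{j_ak_a}$:

* their lengths;
* for each edge, its index $r$, the ordered pair of members at its ends, and the set $I$ of members whose coordinates in the witness lie outside $Q_{j_a}$;
* which coordinates of the witnesses coincide;
* which mixtures of the witnesses lie in which $R_r$.

The number of colors is bounded. By Ramsey's theorem, a sufficiently long descent has $N+2n$ indices on which the color is constant, where $N$ is as large as we please. Discard the last $2n$ and renumber the others $1,\dots,N$. Any $h\le n$ successive disjoint pairs of these indices can be extended on the right to $n$ pairs. So their data also do not depend on the pairs chosen. We show that $N$ is bounded.

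Fix a position $c$ and a parity. Consider the witnesses of the $c$-th edges of the paths $\Pi_{s,s+1}$ with $s$ of that parity. List them in order as $e^1,e^2,\dots$, and write $Q^1,Q^2,\dots$ for the corresponding sets $Q_s$. They have the same $r$ and $I$, and
$$e^u\setminus Q^u=\{e^u_k:k\in I\}\text{ is prime over }Q^u,\qquad e^{u'}\subset Q^u\ \text{ for }u'<u.\tag{5}$$
Each coordinate $e^u_k$ is either constant or injective in $u$. Let $I'$ be the set of injective coordinates. By (5), $I\subset I'$.

A mixture of the $e^u$ assigns an index $u$ to each $k\in I'$. Grouping equal indices, in increasing order, gives an ordered partition of $I'$, its *pattern*. Whether the mixture lies in $R_r$ depends only on its pattern. If it does, call the pattern *admissible*.

We claim that, if $N$ exceeds a bounded number, every admissible pattern has $I$ inside one block. Otherwise choose an admissible pattern which divides $I$ and has as many blocks as possible.

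*Case 1: every reordering of its blocks is admissible.* Take a block $B$ meeting $I$, put it last, and give it the index $u=n$. By (5) the resulting mixture $f\in R_r$ has
$$f\setminus Q^n=\{e^n_k:k\in B\cap I\}.$$
As $B$ varies, these $r$-pieces partition $e^n\setminus Q^n$ into at least two parts. This contradicts primality.

*Case 2: some reordering is not admissible.* Then some admissible ordering has adjacent blocks $B,B'$, in that order, whose exchange makes it inadmissible. Fix the indices of the other blocks, in their proper order, among the first $n$ and last $n$ indices. Rename the indices between these two groups $0,1,2,\dots$.

For $a$ even and $b$ odd, let $f^{ab}$ be the mixture with index $a$ on $B$ and $b$ on $B'$. It lies in $R_r$ exactly when $a<b$. The pattern of any mixture of the $f^{ab}$ refines our partition, because different blocks use disjoint sets of indices. By maximality, such a mixture lies in $R_r$ only if it is itself some $f^{ab}$ with $a<b$.

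Choose $i\in B$ and $j\in B'$. The edges $\{e^a_i,e^{a+1}_j\}$, $a$ even, therefore form a clean matching with witnesses $f^{a,a+1}$. So do the edges $\{e^a_i,e_j^{a+3}\}$ with $a\equiv0\pmod 4$, and those with $a\equiv2\pmod4$. These three matchings contain the path $e^0_i,e^3_j,e^2_i,e^5_j,\dots$. For large $N$ this contradicts Lemma 1.

The claim is proved. Both ends of the $c$-th edge are coordinates in $I$, so the $c$-th edges for the chosen parity form a clean matching. Hence the union of the paths $\Pi_{s,s+1}$ is covered by $2\Delta$ clean matchings. It is connected and has at least $N$ vertices, so $N\le\Phi(2\Delta)$. Q.E.D.

### 4. Short Derivations

A *circuit* of an indexed family of linear forms is a minimal linearly dependent subfamily. To *delete* an unknown is to set it equal to zero in every form. The next lemma is a version of the familiar connection between small circuits and bounded depth; compare [4], [7].

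**Lemma 4.** *Let the family $\mathcal B'$ arise from $\mathcal B$ by deleting $D$ unknowns, and let $\kappa\ge1$.*

(i) *If the circuits of $\mathcal B'$ have size at most $\kappa$, those of $\mathcal B$ have size at most $(D+1)\kappa$.*

(ii) *If the deleted unknowns are themselves members of $\mathcal B$, and the circuits of $\mathcal B$ have size at most $\kappa$, then so do those of $\mathcal B'$.*

*Proof.* (i) The linear relations among the members of a circuit of $\mathcal B$ form a line. After deletion they form a space of dimension at most $D+1$. This space has a basis of relations supported on circuits of $\mathcal B'$. These supports cover the original circuit.

(ii) Take the relation on a circuit of $\mathcal B'$ of size at least 2. Before deletion, its left side is a combination of deleted unknowns. Adjoining those with nonzero coefficient gives a circuit of $\mathcal B$. Q.E.D.

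Now fix row vectors $T_{ri}\in\mathbb R^{d_i}$. Attach to each $p\in V_i$ a vector $\xi_p$ of $d_i$ unknowns. The *form* of an $r$-piece is the sum of $T_{ri}\xi_p$ over its points $p$, where $p\in V_i$. The forms
$$\sum_iT_{ri}\xi_{e_i},\qquad e\in R_r,$$
will be called the *equations*. Let $\mathcal L$ be the space of their finite linear combinations.

**Lemma 5.** *There are a bounded number $\kappa$, and a finite set $\Lambda\ni0$ depending only on $\kappa,n,d$ and the entries of the $T_{ri}$, with the following property. If an unknown $z$ is congruent modulo $\mathcal L$ to a combination of unknowns from a set $Y$, then*
$$z=\sum_k\lambda_kz_k+\sum_k\mu_k\ell_k ,\tag{6}$$
*with at most $\kappa$ distinct unknowns $z_k\in Y$, at most $\kappa$ equations $\ell_k$, and all coefficients in $\Lambda$.*

*Proof.* For a component $K$ of $G(Q)$, let $\mathcal L(Q,K)$ be spanned by the forms of the prime pieces in $K$. We prove the following by downward induction on $k\le L$, with $\kappa_{L+1}=1$.

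> If $(Q,K)$ ends a descent of length $k$, some family $\mathcal B$ of forms of prime pieces in $K$ spans $\mathcal L(Q,K)$, and $\mathcal B$ together with all unknowns at $K$ has circuits of size at most a bounded number $\kappa_k$.

Form the next set $Q'$ of the descent. Put $U=Q'\cap K$, so that $|U|\le1+kn\Delta$. The set $K\setminus U$ is a union of components $K'$ of $G(Q')$. Each of them prolongs the descent, so there are none if $k=L$.

Let $\mathcal B'$ be the union of the families given by induction for these components. Different components have different unknowns. So $\mathcal B'$, together with the unknowns at $K\setminus U$, has circuits of size at most $\kappa_{k+1}$.

By (4), deleting the unknowns at $U$ maps $\mathcal L(Q,K)$ onto the sum of the spaces $\mathcal L(Q',K')$. Also by (4), each member of $\mathcal B'$ is the image of the form of a prime piece in $K$. Choose one such lift for each member. The kernel of the deletion has dimension at most $d|U|$. So the lifts, with at most $d|U|$ further forms of prime pieces in $K$, span $\mathcal L(Q,K)$. Let $\mathcal B$ be this family.

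Adjoin to $\mathcal B$ the unknowns at $K$. Then delete the unknowns at $U$ and at the points of the further pieces. At most $D=d(1+nd)(1+kn\Delta)$ unknowns are deleted. Apart from zero forms, what remains is obtained by deletion from $\mathcal B'$ together with the unknowns at $K\setminus U$. By Lemma 4(ii) its circuits have size at most $\kappa_{k+1}$. By Lemma 4(i) we can take $\kappa_k=(D+1)\kappa_{k+1}$. This completes the induction.

Taking the union over the components of $G(\emptyset)$ gives a family $\mathcal B$ of equations which spans $\mathcal L$. Together with all the unknowns, it has circuits of size at most $\kappa=\kappa_1$.

Choose a minimal subfamily of $Y\cup\mathcal B$ whose span contains $z$. It is independent, and either is $\{z\}$ or forms a circuit with $z$. So it has at most $\kappa$ members. The coefficients in (6) are the unique solution of a linear system of bounded size, whose entries are $0$, $1$ and entries of the $T_{ri}$. There are finitely many such systems. Q.E.D.

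### 5. Measurable Solutions

A *solution* is an assignment of real numbers to the unknowns which makes every equation vanish. To perturb a decision function we need solutions that are measurable.

The set $\mathcal Z$ of unknowns is a finite disjoint union of copies of the spaces $V_i$. It is therefore homeomorphic to a compact subset of $[1,2]$. We use this identification to order the unknowns, and let the number $0$ stand for the zero form. Linear combinations of unknowns remain formal.

**Lemma 6.** *There is a countable family of bounded Borel solutions $\eta:\mathcal Z\to\mathbb R$ such that every unknown on which they all vanish belongs to $\mathcal L$.*

*Proof.* Consider the tuples $(z;z_1,\dots,z_\kappa,\lambda_1,\dots,\lambda_\kappa)$ such that

* $z\in\mathcal Z$, $z_1\ge\dots\ge z_\kappa$ lie in $\mathcal Z\cup\{0\}$, and $\lambda_k\in\Lambda$;
* $z-\sum\lambda_kz_k$ is a combination of at most $\kappa$ equations with coefficients in $\Lambda$.

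They form a compact set. Indeed, the $R_r$ are compact and $\Lambda$ is finite, and an identity (6), read as an identity between finitely supported measures, passes to the limit.

By Lemma 5 there is such a tuple for every $z$. Choose the lexicographically least one, and call its entries $z_k(z),\lambda_k(z)$. They are Borel functions of $z$, since each successive minimum is lower semicontinuous in the preceding coordinates.

Call an unknown *basic* if it is not congruent modulo $\mathcal L$ to a combination of smaller unknowns. The basic unknowns are independent modulo $\mathcal L$. We claim that every nonzero $z_k(z)$ is basic. Otherwise $z$ is congruent to a combination of those $z_l(z)$ which exceed $z_k(z)$, and of unknowns smaller than $z_k(z)$. Apply Lemma 5 to this set of unknowns, sort the result, and pad it with zeros. This gives a lexicographically smaller tuple, a contradiction.

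Thus the basic unknowns are a basis modulo $\mathcal L$. For each interval $J\subset(0,3)$ with rational endpoints, put
$$\eta_J(z)=\sum_k\lambda_k(z)\,1_J(z_k(z)).$$
This is the value at $z$ of the linear functional which vanishes on $\mathcal L$ and equals $1_J$ on the basic unknowns. So $\eta_J$ is a bounded Borel solution. If $z\notin\mathcal L$, some basic unknown has a nonzero coefficient in the expansion of $z$. An interval $J$ separating it from the other unknowns in that expansion gives $\eta_J(z)\ne0$. Q.E.D.

### 6. Proof That (c) Implies (a)

Let $C$ be given by the inequalities $\sum_iT_{hi}a_i\le b_h$, $h=1,\dots,q$. Let $\alpha$ be an extreme feasible decision function, taken in a bounded version. Write $s_h=b_h-\sum_iT_{hi}\alpha_i$ for its slacks, and fix $\delta>0$.

For a given $h$ put $u_i=(b_h/n-T_{hi}\alpha_i)/\delta$, so that $\sum u_i=s_h/\delta\ge0$ a.e. For each $\sigma\in\{0,\frac1{2n},\dots,\frac{2n-1}{2n}\}^n$ define
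$$E_{h\sigma}=\Big\{\sum_i\lceil u_i+\sigma_i\rceil=\Big\lceil\sum_i\sigma_i\Big\rceil\Big\}.$$
The left side is a.e. at least the right side, so this event is tight. Moreover, up to null sets,
$$\{s_h\le\delta/2\}\ \subset\ \bigcup_\sigma E_{h\sigma}\ \subset\ \{s_h<\delta\}.\tag{7}$$
The second inclusion follows from $\sum u_i\le\lceil\sum\sigma_i\rceil-\sum\sigma_i<1$. For the first, choose at the given state $\sigma_i$ with $\lceil u_i+\sigma_i\rceil<u_i+\sigma_i+\frac1{2n}$. Then the integer $\sum\lceil u_i+\sigma_i\rceil$ lies in $[\sum\sigma_i,\sum\sigma_i+1)$.

Apply the preceding subsections to these $\rho=q(2n)^n$ events. For $r=(h,\sigma)$ put $T_{ri}=T_{hi}$ and $b_r=b_h$. Use finite partitions on whose cells each coordinate of $\alpha_i$ varies by at most $\delta$. Neither $\kappa$ nor $\Lambda$ depends on $\alpha$ or $\delta$.

Let $\eta$ be one of the solutions of Lemma 6. Let $\beta_i(x)$ be its value on $\xi_{p_i(x)}$, with $\beta_i(x)=0$ if $p_i(x)\notin V_i$. Then $\beta_i$ is bounded and $\mathcal F_i$-measurable. By (3) and (7), $\sum_iT_{hi}\beta_i=0$ a.e. on $\{s_h\le\delta/2\}$. So $\alpha\pm\varepsilon\beta$ are feasible for small $\varepsilon$, and extremality gives $\beta=0$ a.e.

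There are only countably many $\eta$. Hence, for almost every $x$, all unknowns at the points $p_i(x)$ belong to $\mathcal L$. By Lemma 5 with $Y=\emptyset$, each is a combination of at most $\kappa$ equations with coefficients in $\Lambda$.

Now assign to $\xi_p$, $p\in V_i$, a value taken by $\alpha_i$ on the partition cell that belongs to $p$. If $e\in R_r$, the intersection of its cells meets $E_r$ with positive probability. By (7), the equation of $e$ therefore takes the value $b_r+O(\delta)$, with a constant depending only on the $T_{hi}$.

It follows that almost surely every coordinate of $\alpha$ is within $O(\delta)$ of the finite set
$$M_0=\Big\{\sum_{k=1}^{\kappa}\mu_kb_{h_k}:\ \mu_k\in\Lambda,\ 1\le h_k\le q\Big\}.$$
Neither $M_0$ nor the implied constant depends on $\alpha$ or $\delta$. Let $\delta\to0$ along a sequence. Then (a) holds with $M$ the set of points of $C$ whose coordinates all lie in $M_0$. This set depends only on the data listed in Theorem 1. Q.E.D.

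## IV. Three Types of Information Structure

### 1. Shared Sources With Independent Ranges

Suppose there are finitely many random variables, called *sources*, whose joint law has the same null sets as the product of their laws. Each member observes some of them. The *audience* of a source is the set of members who observe it. A source is *infinite* if it determines infinitely many disjoint events of positive probability. Radner's case is that in which every audience is a single member.

**Theorem 2.** *Such a structure has finite menus if and only if the audiences of any two infinite sources are nested or disjoint.³ If they are not, there is a problem with one activity per member and bounded $\gamma$ in which every optimal decision function takes infinitely many values.*

³ The same condition defines the hierarchical queries of database theory; see Dalvi and Suciu [8]. The sufficiency half of Theorem 2 is the part closest to [2] and [3].

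*Proof of sufficiency.* Properties (a) and (c) depend only on null sets, so we may suppose the sources independent.

We may also suppose them all infinite. For let each member choose in advance an action for every value of the finite sources that he observes, and impose the constraints for every joint value of the finite sources. This replaces $C$ by another polytope, and the feasible set by an affinely isomorphic one.

The nonempty audiences, the single members and the whole team now form a tree under inclusion, of depth at most $n-1$. For a node $v$, let $\mathcal G_v$ be generated by the sources observed by everyone in $v$. Take a staircase of width $m$. Attach each class to the smallest node containing its two members.

Let $S$ be attached to $v$, and let $c$ be the child of $v$ containing $i(t)$, $t\in S$. A source observed both inside and outside $c$ is observed by all of $v$. So, once the sources of $\mathcal G_v$ are fixed, the members inside and outside $c$ have independent information.

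The sum defining $E_S$ then splits into two independent simple functions. Its zero set is either null or, up to a null set, the product of the sets where the two functions attain their essential minima. On that product, the step $t\in S$ for which $D_t\cap D_{t-1}$ occurs is a function of either factor alone. So it is constant a.e.

Hence there is a $\mathcal G_v$-measurable $\tau_S$ equal to $t$ a.e. on $E_S\cap D_t$. Since $\mathcal G_v\subset\mathcal F_{i(t)}$, (1) shows that $\tau_S=t$ a.e. on $D_t$.

Consider a stretch of consecutive events $D_t$ whose members all lie in $v$. Put $Z_t=\{P(D_t\mid\mathcal G_v)>0\}$. These events have positive probability. They decrease along the stretch, up to null sets: the event $D_t\setminus Z_{t-1}$ belongs to $\mathcal F_{i(t)}$ and meets $D_{t-1}$ in a null set, so it is null by (1).

If $S$ is attached to $v$ and $t\in S$, then $\tau_S=t$ a.e. on $Z_t$. So the stretch contains at most one step of each class attached to $v$. Removing these steps leaves at most $m+1$ stretches, each within a child of $v$. A stretch within a leaf has one event. By induction the staircase has at most $(m+1)^{n-1}$ events, and Theorem 1 applies.

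*Proof of necessity.* Suppose two infinite sources violate the condition. We may number the members so that 1 observes the first but not the second, 2 observes the second but not the first, and 3 observes both. Give them activities $f,g,h$, fix all other activities at zero, and impose
$$0\le f,g\le1,\qquad|f-g|\le h\le4-|2f-g|.$$
Let $A_0,A_1,\dots$ and $B_0,B_1,\dots$ be partitions into events of positive probability, determined by the first and second source. Put $F=\bigcup_k(A_k\cap B_k)$ and $F'=\bigcup_k(A_{k+1}\cap B_k)$. Take the payoff
$$\mathbb E\,[f1_{A_0}-h1_F+h1_{F'}].$$
The pointwise upper bound $1_{A_0}+4\cdot1_{F'}$ is attained by a feasible rule. Take $f=2^{-k}$ on $A_k$ and $g=2^{-k}$ on $B_k$, and let $h$ be $0$ on $F$, $4$ on $F'$ and $2$ elsewhere.

So every optimum has $f=1$ on $A_0$, $f=g$ on $F$, and $2f=g$ on $F'$. Under the product measure, $A_k$ is independent of $\mathcal F_2$ and $B_k$ of $\mathcal F_1$. Induction therefore gives $f=2^{-k}$ a.e. on $A_k$ and $g=2^{-k}$ a.e. on $B_k$, for every $k$. Q.E.D.

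### 2. Information Variables With a Convex Range

**Theorem 3.** *Let the $y_i$ be Euclidean vectors with a joint Lebesgue density that is positive on an open convex set $\Omega$ and zero outside it. The structure has finite menus if and only if $\Omega$ is a Cartesian product with one factor for each member.*

*Proof.* If $\Omega$ is a product, apply Theorem 2. Suppose it is not.

A closed convex set with interior is the intersection of its tangent half-spaces, that is, of the supporting half-spaces which are the only ones at some boundary point ([9], Theorem 18.8). If each of their normals involved just one member, $\Omega$ would be a product. So some boundary point $\bar y$ has a unique outer normal direction $u$, with, say, $u_1\ne0$ and $u_2\ne0$. For small $\varepsilon>0$, the point $\bar y+\varepsilon v$ lies in $\Omega$ if $u'v<0$, and outside its closure if $u'v>0$.

Given $k$, choose vectors $v_1^a,v_2^b$ with $u_1'v_1^a=a$ and $u_2'v_2^b=-b-\frac12$, for $1\le a,b\le k$. For small $\varepsilon$, the point
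$$\bar y+\varepsilon(v_1^a,v_2^b,0,\dots,0)$$
lies in $\Omega$ if $a\le b$, and outside its closure if $a>b$.

Let $A_a$ and $B_b$ be the events that $y_1$ and $y_2$ lie in small balls about $\bar y_1+\varepsilon v_1^a$ and $\bar y_2+\varepsilon v_2^b$. Let $E$ be the event that every other $y_i$ lies in a small ball about $\bar y_i$. If the balls are small enough, these events form a ladder as in section I. So there are staircases of width 3 and unbounded height. Q.E.D.

### 3. Two Members With Countably Many Signals

Let $n=2$, and let $y_1,y_2$ take countably many values. Form the bipartite graph $\Gamma$ on the values of positive probability, joining two values if they occur together with positive probability.

A *half-graph of order $k$* in $\Gamma$ consists of vertices $u_1,\dots,u_k$ on one side and $v_1,\dots,v_k$ on the other, with $u_a$ adjacent to $v_b$ exactly when $a\le b$. A matching is *induced* if $\Gamma$ has no other edge between its vertices.

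**Theorem 4.** *Such a structure has finite menus if and only if* (i) *the half-graphs in $\Gamma$ have bounded order, and* (ii) *for every $m$, the paths covered by $m$ induced matchings have bounded length.*⁴

⁴ Half-graphs and paths also appear in Mählmann's obstructions to bounded shrub-depth [10]. His obstructions include complemented paths. The bipartite complement of an infinite path satisfies (i) and (ii).

*Proof.* A half-graph is a ladder. An induced matching is a rectangle, so a path covered by $m$ induced matchings is a staircase of width $2m$. Hence (i) and (ii) are necessary.

Conversely, assume (i) and (ii), and take a staircase of height $N$ and width $m$. Working downwards from $D_N$, use (1) to choose one signal in each $D_t$, so that each step $t\in S$ gives an edge of $\Gamma$ lying in $E_S$. We obtain a path with $N$ edges.

Fix a class $S$, with edges $u_tv_t$, where $u_t$ is a signal of member 1. Let $w_1,w_2$ define $E_S$. An edge $u_sv_t$ with $s\ne t$ is not in $E_S$, and so it forces $w_1(u_s)>w_1(u_t)$.

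Join $s,t\in S$ if $u_sv_t$ or $u_tv_s$ is an edge. A clique in this auxiliary graph, ordered by $w_1$, gives a half-graph of the same order in $\Gamma$.

An induced path with $l$ vertices in the auxiliary graph gives an induced path with at least $l$ vertices in $\Gamma$. To find it, take a shortest path from the first matching edge to the last, within the vertices of these $l$ edges. An induced path is covered by three induced matchings, so $l$ is bounded.

Gyárfás [11] proved that a finite graph with no clique of size $k$ and no induced path on $l$ vertices has chromatic number bounded in terms of $k$ and $l$. So each class is a union of a bounded number of induced matchings. By (ii), $N$ is bounded in terms of $m$, and Theorem 1 applies. Q.E.D.

## V. The Role of the Hypotheses

Radner's two-level rule does not require $C$ to be polyhedral, but it uses one activity per member. With several activities a restriction on $C$ is needed. A member who chooses a point of a disc after seeing a uniformly distributed payoff direction uses the whole circle.

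The necessity of the staircase condition is proved with several activities per member. Under Theorem 2, one is enough. The bound on the size of the menu passes through Ramsey's theorem, and we make no claim that it is of the right order.

Section IV of [1] suggests adding fully informed remedial activities to a team. Theorem 2 shows that this can change the form of the solution. Two members who observe independent infinite sources have finite menus. Once a third member who observes both sources is added, one polytope in three dimensions can force every best decision function to take infinitely many values.
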